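\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Estimating the parameter of the fractional Ornstein-Uhlenbeck sheet from four observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many values of the fractional Ornstein-Uhlenbeck sheet on $[0,T]\times[0,S]$ are needed to estimate its drift parameter $\theta>0$ as $T,S\to\infty$. The Hurst parameters $\alpha,\beta$ lie in $[\frac12,1)$, and the values are observed without error at points chosen by the statistician. We construct a strongly consistent estimator from four values, and we prove that no estimator based on three values is consistent, even if the points are chosen sequentially. For known $\alpha,\beta$ and for $\theta$ in a compact subinterval of $(0,\infty)$, the minimax rate in probability with four values is $(TS)^{-\gamma}$. The exponent $\gamma$ is explicit and equals $1/(20-16H)$ when $\alpha=\beta=H$. With any fixed number $n$ of values the best exponent is strictly less than $\frac14$, and it tends to $\frac14$ as $n\to\infty$.
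\end{abstract}

{\bf 2020 AMS Classification Numbers:} 62M40, 60G15, 60G22, 60H15, 62C20.

\section{Introduction}

Let $B^{\alpha,\beta}$ be a fractional Brownian sheet with Hurst parameters $\alpha,\beta\in[\frac12,1)$. The fractional Ornstein-Uhlenbeck sheet with parameter $\theta>0$ is the solution of
\begin{equation}\label{eq}
X_{t,s}=-\theta\int_0^t\int_0^s X_{u,v}\,dv\,du+B^{\alpha,\beta}_{t,s},\qquad t,s\ge0.
\end{equation}
We want to know how little of $X$ must be observed in $[0,T]\times[0,S]$ to recover $\theta$ as $T,S\to\infty$.

For the one-parameter process, maximum likelihood and least squares estimation are treated in \cite{KB} and \cite{HN}. Likelihood methods for equations with an additive fractional sheet appear in \cite{ST}. The closest work to ours is that of Clarke De la Cerda and Tudor \cite{CT}, who introduced the least squares estimator
\begin{equation}\label{lse}
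\widehat\theta_{T,S}=-\frac{\int_0^T\int_0^S X_{t,s}\,dX_{t,s}}{\int_0^T\int_0^S X_{t,s}^2\,ds\,dt}.
\end{equation}
Their main theorem asserts its strong consistency for $\alpha,\beta\in(\frac12,\frac58)$, the whole rectangle being observed. For estimation in other hyperbolic equations see \cite{LL}, \cite{Z} and \cite{LW}, and for lower bounds under discrete sampling of a parabolic equation see \cite{HT}. We know of no earlier result on (\ref{eq}) in which the number of observations stays bounded.

Our estimator is what remains of (\ref{lse}) when both integrals are replaced by Riemann sums with a single cell:
\begin{equation}\label{est}
\theta^*_{T,S}=-\frac{X_{T,S}-X_{T-h,S}-X_{T,S-k}+X_{T-h,S-k}}{hk\,X_{T,S}}.
\end{equation}
The sides of the cell are $h=T(TS)^{-\frac12-\frac\gamma a}$ and $k=S(TS)^{-\frac12-\frac\gamma b}$, where
\begin{equation}\label{gamma}
a=\frac12+\alpha-\beta,\qquad b=\frac12+\beta-\alpha,\qquad
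\frac1{4\gamma}=1+\frac{1-\alpha}{a}+\frac{1-\beta}{b}.
\end{equation}
We prove the following results. Rates are meant in probability, uniformly for $\theta$ in a compact subinterval of $(0,\infty)$.
\begin{itemize}
\item The estimator (\ref{est}) converges at the rate $(TS)^{-\gamma}$. If $T$ and $S$ are first rounded down to powers of two, it is strongly consistent (Theorem \ref{t1}).
\item No estimator that uses three values of $X$ is consistent, and none that uses four values has a better rate than (\ref{est}) (Theorem \ref{t3}).
\item Every exponent smaller than $\frac14$ is attained with some fixed number of values (Theorem \ref{t2}). For each fixed number of values, the attainable exponents are bounded away from $\frac14$ (Theorem \ref{t3}).
\end{itemize}
The lower bounds hold for all positions of the points, and each point may be chosen in the light of the previous values. So consistency survives the passage from the whole rectangle to four points, and no further. For the one-parameter process with $\theta>0$, no fixed number of values is enough (Remark \ref{r1d}).

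The main tool is a two-sided estimate for the variance of $\sum_{j\le n}c_jX_{t_j,s_j}$, with constants independent of the points and of the weights. It has the flavor of the local nondeterminism bounds for the wave equation in \cite{LX}, but it keeps track of $\theta$. It shows that $\theta$ matters only through the size of certain exponential sums on the hyperbola $\xi\eta=\theta$. The number four appears because the polynomial $\xi\eta-\theta$ and its derivatives span a space of dimension four.

Section 2 collects facts on the fractional Brownian sheet and on exponential sums. The variance estimate is proved in Section 3. We analyze the estimators in Section 4 and obtain the lower bounds in Section 5.

\section{Preliminaries}

Throughout, $\alpha,\beta\in[\frac12,1)$ and $\theta\in\Theta=[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+$. We put $\tau=\alpha-\beta$ and $Q=(0,\infty)^2$. Note that $a=\frac12+\tau$ and $b=\frac12-\tau$ belong to $(0,1)$. A \emph{measure} is a real signed measure with finite support. The constants $c,C>0$ may depend on $\alpha,\beta,\Theta$ and on a bound for the number of atoms. They never depend on $\theta$, $T$, $S$, or on the positions and weights of the atoms.

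We write $\zeta=(\xi,\eta)$ and $\widehat g(\zeta)=\int e^{ix\cdot\zeta}g(x)\,dx$. Let $\cH$ be the space of tempered distributions whose Fourier transform is a function with
\[
\|g\|_{\cH}^2=c_{\alpha,\beta}\int_{\R^2}|\widehat g(\zeta)|^2w(\zeta)\,d\zeta<\infty,\qquad w(\zeta)=|\xi|^{1-2\alpha}|\eta|^{1-2\beta}.
\]
For the right choice of $c_{\alpha,\beta}$, this is the variance of $\int g\,dB^{\alpha,\beta}$ when $g$ is real, bounded and compactly supported in $\overline Q$. For $\ell\in\mathbb Z$ we set $\zeta_\ell=(2^{-\ell}\xi,2^\ell\eta)$, so that
\begin{equation}\label{wl}
w(\zeta)=4^{-\ell\tau}w(\zeta_\ell).
\end{equation}

The Hilbert transform is bounded on $L^2(|\xi|^rd\xi)$ for $|r|<1$ (see \cite[Chapter V]{St}). Hence multiplication by the indicator of a half-line, in either variable, is bounded on $\cH$, uniformly in the endpoint. Averaging over the endpoint gives
\begin{equation}\label{mult}
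\|(\chi\otimes\chi)\,g\|_{\cH}\le C\|g\|_{\cH}
\end{equation}
for all smooth $\chi$ that increase from $0$ to $1$ over a bounded interval, with $C$ independent of $\chi$.

Let $I=[\frac12,2]$ and $D=I\times[\theta_-/4,4\theta_+]$. For a measure $\nu$ on $\R^2$ define
\[
|\nu|_\theta^2=\int_I|\widehat\nu(\xi,\theta/\xi)|^2d\xi,\qquad |\nu|_D^2=\int_D|\widehat\nu(\zeta)|^2d\zeta .
\]
Both quantities are unchanged when $\nu$ is translated. The use of a chain of ideals in the next proof is a known device, see \cite{RY} and \cite{NY}.

\begin{lemma}\label{l1}
Let $\nu$ have at most $n$ atoms, all within distance $R$ of the origin. Then, with constants that also depend on $R$:

(i) $\|\widehat\nu\|_{C^m(D')}\le C_{m,D'}|\nu|_D$ for every $m$ and every compact rectangle $D'$;

(ii) the function $F(\xi)=\widehat\nu(\xi,\theta/\xi)$ satisfies $\|F\|_{C^1(I)}\le C|\nu|_\theta$.
\end{lemma}

\pf On a compact interval or rectangle we have $\|f\|_{C^{m-1}}\le\eps\|f\|_{C^m}+C_\eps\|f\|_{L^2}$ for every $\eps>0$. So a bound $\|f\|_{C^m}\le C\|f\|_{C^{m-1}}$ implies $\|f\|_{C^m}\le C'\|f\|_{L^2}$.

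Write $\nu=\sum_{j\le n}c_j\delta_{(t_j,s_j)}$. Then
\begin{equation}\label{ode}
\prod_j(\partial_\xi-it_j)\,\widehat\nu=0,\qquad \prod_j(\partial_\eta-is_j)\,\widehat\nu=0.
\end{equation}
Thus every derivative of order $m\ge2n$ is a combination of lower order derivatives with bounded coefficients. This gives (i) on $D$. Gronwall's lemma, applied to (\ref{ode}), extends it to $D'$.

For (ii), assume $\max|c_j|=1$ and put $y_j=c_je^{i(t_j\xi+\theta s_j/\xi)}$. We have $F=\sum y_j$ and $y_j'=i(t_j-\theta s_j\xi^{-2})y_j$. Therefore $F^{(m)}$ is a polynomial $P_m$ in the $3n+1$ quantities $t_j,\theta s_j,y_j,1/\xi$, and $P_m$ depends only on $n$ and $m$. By Hilbert's basis theorem, some $P_m$ with $m\geq1$ belongs to the ideal generated by $P_0,\dots,P_{m-1}$. All $3n+1$ quantities are bounded, so $|F^{(m)}|\le C\sum_{r<m}|F^{(r)}|$ on $I$. \qed

We will use the following classical fact.
\begin{equation}\label{indep}
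\begin{array}{c}
\mbox{The functions $e^{i(t\xi+\theta s/\xi)}$, $(t,s)\in\R^2$, are linearly independent on $I$}\\
\mbox{over the field of rational functions of $\xi$.}
\end{array}
\end{equation}
Indeed, write a shortest relation as $1+\sum r_je^{f_j}=0$ and differentiate. The new relation is shorter, so each $r_je^{f_j}$ is constant. This is impossible because $e^{f_j}$ has an essential singularity at $0$ or at $\infty$.

\begin{lemma}\label{l2}
For every $R$ there is $\eps_0>0$ with the following property. Let $\nu$ have at most four atoms and a support of diameter at most $R$, and suppose that $|\nu|_D=1$ and $|\nu|_\theta\le\eps_0$. Then $\nu$ has exactly four atoms, and
\[
|\nu(\R^2)|\ge\eps_0,\qquad \Big|\int(t-t_0)(s-s_0)\,d\nu\Big|\ge\eps_0,
\]
where $t_0$ is the first coordinate of some atom and $s_0$ is the second coordinate of some atom. In particular, for measures with a support of diameter at most $R$,
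\begin{equation}\label{three}
|\nu|_D\le\eps_0^{-1}|\nu|_\theta\qquad\mbox{if $\nu$ has at most three atoms.}
\end{equation}
\end{lemma}

\pf Otherwise there are counterexamples $(\nu_j,\theta_j)$ with $\eps_0=1/j$. Translate them into the disc of radius $R$. By Lemma \ref{l1}(i), along a subsequence the number of atoms is constant, the atoms converge, $\theta_j\to\theta$, and $\widehat\nu_j\to G$ locally uniformly with all derivatives. The limit $G$ is nonzero and $G(\xi,\theta/\xi)=0$ on $I$. Passing to the limit in (\ref{ode}), we find a finite expansion
\[
G(\zeta)=\sum_p q_p(\zeta)e^{ip\cdot\zeta}.
\]
Here the $q_p$ are nonzero polynomials, and each coordinate of $p$ is a limit of the corresponding coordinates of atoms. By (\ref{indep}), each $q_p$ is divisible by $\xi\eta-\theta$.

Let $E$ be the span of $G$ and all its partial derivatives. Linear dependence passes to the limit, so $\dim E$ is at most the number of atoms. On the other hand, splitting $E$ into joint generalized eigenspaces of $\partial_\xi,\partial_\eta$ shows that $\dim E=\sum_p\dim E_p$, where $E_p$ is spanned by $q_p$ and its derivatives. In the graded lexicographic order, the leading monomial of $q_p$ is $\xi^r\eta^{r'}$ with $r,r'\ge1$. Every divisor of this monomial is the leading monomial of an element of $E_p$. Hence $\dim E_p\ge(r+1)(r'+1)\ge4$.

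So there are four atoms, there is only one $p$, and $G=\lambda(\xi\eta-\theta)e^{ip\cdot\zeta}$ with $\lambda\ne0$. Then $\nu_j(\R^2)\to-\lambda\theta$. Choosing $(t_0,s_0)\to p$, we also get $\int(t-t_0)(s-s_0)\,d\nu_j\to-\lambda$. This is a contradiction. \qed

Distant groups of atoms are almost orthogonal on a curved arc. This idea is used for toral eigenfunctions in \cite{BR}; see also the curved Ingham inequalities of \cite{HJWW}. In our setting the atoms of one group may be arbitrarily close to each other.

\begin{lemma}\label{l3}
For every $n$ there is $R\geq 1$ such that each set of at most $n$ points of $\R^2$ has a partition into clusters with the following properties. For some $r\in[1,R]$, the clusters have diameters at most $r$ and mutual distances at least $4r$. Moreover, if a measure $\nu$ carried by the set has restrictions $\nu_1,\nu_2,\dots$ to the clusters, then for all $\theta\in\Theta$
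\[
\sum_j|\nu_j|_\theta^2\le2|\nu|_\theta^2,\qquad \sum_j|\nu_j|_D^2\le2|\nu|_D^2 .
\]
\end{lemma}

\pf Let $\nu_1,\nu_2$ have supports of diameter at most $r$, containing $p_1$ and $p_2$ respectively. Put $(t,s)=p_1-p_2$. Their scalar product for $|\cdot|_\theta$ is
\[
\int_Ie^{i(t\xi+\theta s/\xi)}F_1(\xi)\overline{F_2(\xi)}\,d\xi,\qquad\mbox{with }\|F_j\|_{C^1(I)}\le C_r|\nu_j|_\theta
\]
by Lemma \ref{l1}(ii). The derivative of the phase is monotone, and its modulus is at least $|t|/2$ if $|t|\ge8\theta_+|s|$. In the other case the second derivative has modulus at least $c|p_1-p_2|$. For $|p_1-p_2|\ge1$, van der Corput's lemma \cite[Chapter VIII]{St} bounds the integral by $C_r|p_1-p_2|^{-1/2}|\nu_1|_\theta|\nu_2|_\theta$. The same bound holds for $|\cdot|_D$, by Lemma \ref{l1}(i) and one integration by parts. So there is $d(r)\ge4r$ such that, at distances at least $d(r)$, each scalar product is at most $\frac1{2n}$ times the product of the corresponding norms.

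Start with singletons and $r=1$. Whenever two clusters are closer than $d(r)$, merge them and replace $r$ by $2r+d(r)$. This stops after fewer than $n$ steps. The two inequalities follow by expanding the squares. \qed

\section{About the variance of the solution}

Let $K_\theta(t,s)=1_Q(t,s)J_0(2\sqrt{\theta ts})$, where $J_0$ is the Bessel function of order $0$. The solution of (\ref{eq}) is $X_p=\int_QK_\theta(p-x)\,dB^{\alpha,\beta}_x$ (see \cite{ENO} and \cite[Section 3]{CT}). The bounded function $K_\theta$ is a fundamental solution of $\cL_\theta=\partial_t\partial_s+\theta$, and termwise integration gives
\begin{equation}\label{lap}
\int_0^\infty e^{-qs}K_\theta(t,s)\,ds=q^{-1}e^{-\theta t/q},\qquad t>0,\ \mathrm{Re}\,q>0.
\end{equation}
Put $\Phi_\theta\mu(x)=\int K_\theta(p-x)\,\mu(dp)$. For a measure $\mu$ on $Q$ we write $X(\mu)=\int X\,d\mu$ and
\[
V_\theta(\mu)=\E_\theta X(\mu)^2=\|g\|_{\cH}^2,\qquad g=1_Q\Phi_\theta\mu .
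\]

If $\psi$ is smooth and vanishes on both axes, it solves (\ref{eq}) with $\int_0^t\int_0^s\cL_\theta\psi$ in place of the noise. Consequently
\begin{equation}\label{test}
\int\psi\,d\mu=\int g(x)\,\cL_\theta\psi(x)\,dx .
\end{equation}
Call $\psi$ an \emph{$(h,k)$-bump} if it is supported in $Q$ and $\psi(t,s)=hk\,\varphi(\frac{t-t_0}h,\frac{s-s_0}k)$, where $0<h,k\le1$ and $\varphi$ ranges over a fixed bounded subset of $C_c^\infty(\R^2)$. By scaling, $\int|\widehat{\cL_\theta\psi}|^2w^{-1}\le Ch^{2-2\alpha}k^{2-2\beta}$. So (\ref{test}) and the Cauchy-Schwarz inequality give, for such $\psi$,
\begin{equation}\label{bump}
\Big|\int\psi\,d\mu\Big|\le Ch^{1-\alpha}k^{1-\beta}\,V_\theta(\mu)^{1/2}.
\end{equation}

The map $(t,s)\mapsto(\lambda t,s/\lambda)$ preserves areas. Therefore, for each $\lambda>0$,
\begin{equation}\label{boost}
(X_{\lambda t,s/\lambda})_{t,s\ge0}\quad\mbox{has the law of}\quad(\lambda^\tau X_{t,s})_{t,s\ge0}.
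\end{equation}
Let $\mu_\ell$ be the image of $\mu$ under this map with $\lambda=2^\ell$. Then $V_\theta(\mu_\ell)=4^{\ell\tau}V_\theta(\mu)$.

The odd extension of $\mu=\sum_{j\le n}c_j\delta_{(t_j,s_j)}$ is
\[
\mu^\circ=\sum_jc_j(\delta_{t_j}-\delta_{-t_j})\otimes(\delta_{s_j}-\delta_{-s_j}).
\]
From now on $R$ is the constant of Lemma \ref{l3} for $4n$ points, and we fix one partition for each set of at most $4n$ points. Let $\cC_\ell$ be the family of restrictions of $\mu^\circ_\ell$ to the clusters of its support. It does not depend on $\theta$. The \emph{depth} $\rho(\nu)$ of $\nu\in\cC_\ell$ is the smallest coordinate of its atoms if they all lie in $Q$, and is $0$ otherwise. Define
\[
N(\mu)=\int_{\R^2}\frac{|\widehat{\mu^\circ}(\zeta)|^2}{(1+|\xi\eta|)^2}\,w(\zeta)\,d\zeta,\qquad
W_\theta(\mu)=\sum_{\ell\in\mathbb Z}4^{-\ell\tau}\sum_{\nu\in\cC_\ell}\rho(\nu)\,|\nu|_\theta^2 .
\]
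The sets $\{\zeta:\zeta_\ell\in D\}$ have bounded overlap. Hence Lemma \ref{l3} and (\ref{wl}) give
\begin{equation}\label{sumD}
\sum_\ell4^{-\ell\tau}\sum_{\nu\in\cC_\ell}|\nu|_D^2\le CN(\mu).
\end{equation}

The next proposition separates the contribution of the characteristic curve $\xi\eta=\theta$ from the rest, in the spirit of Agmon and H\"ormander \cite{AH}.

\begin{prop}\label{p1}
For every $\theta\in\Theta$ and every measure $\mu$ on $Q$ with at most $n$ atoms,
\[
c\,\big(N(\mu)+W_\theta(\mu)\big)\le V_\theta(\mu)\le C\,\big(N(\mu)+W_\theta(\mu)\big).
\]
Moreover, $N(\mu)\le C\,\E B^{\alpha,\beta}(\mu)^2$.
\end{prop}

\pf \emph{Step 1: $N\le CV_\theta$.} Taking $\psi=\sin(t\xi)\sin(s\eta)$ in (\ref{test}), we obtain
\[
|\widehat{\mu^\circ}(\xi,\eta)|\le(|\xi\eta|+\theta)\sum_{\pm,\pm}|\widehat g(\pm\xi,\pm\eta)|,
\]
and the bound follows. The argument also works for $\theta=0$, which proves the last assertion.

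\medskip
\emph{Step 2: $W_\theta\le CV_\theta$.} Put $g_\ell=1_Q\Phi_\theta\mu_\ell$, so that $\widehat g_\ell(\zeta_\ell)=\widehat g(\zeta)$. Let
\[
e_\ell^2=\int|\widehat g_\ell|^2\omega\,d\zeta,\qquad \omega(\zeta)=\xi^2(1+|\zeta|^2)^{-3}.
\]
Since $1/w\le1+|\zeta|^2$, we have $\omega/w\le\xi^2(1+\xi^2)^{-2}$. Thus $\sum_\ell(\omega/w)(\zeta_\ell)$ is bounded, and (\ref{wl}) yields $\sum_\ell4^{-\ell\tau}e_\ell^2\le CV_\theta(\mu)$. By (\ref{sumD}) and Step 1, it suffices to show that every $\nu\in\cC_\ell$ of depth $\rho$ satisfies
\begin{equation}\label{low}
\rho|\nu|_\theta^2\le C\big(e_\ell^2+|\nu|_D^2\big).
\end{equation}

Let $r=\rho/(2n+1)$. If $r\le R$, then (\ref{low}) follows from Lemma \ref{l1}(i). Assume $r>R$. Some interval $J=(x,x+r)\subset(0,\rho)$ contains no coordinate of an atom of $\mu_\ell$. Let $\nu^+$ be the restriction of $\mu_\ell$ to $[x+r,\infty)^2$. Because $r>R$, it is a sum of elements of $\cC_\ell$, one of which is $\nu$. Hence $|\nu|_\theta^2\le2|\nu^+|_\theta^2$. Set
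\[
Z(t,s)=\int_I\overline{\widehat{\nu^+}(\xi,\theta/\xi)}\;e^{i(t\xi+\theta s/\xi)}\,\frac{d\xi}{i\xi}.
\]
Then $\cL_\theta Z=0$ and $\int\partial_tZ\,d\nu^+=|\nu^+|_\theta^2$. By Plancherel's theorem, $Z$ and its derivatives up to order four have $L^2$ norm at most $C|\nu^+|_\theta$ on every horizontal and every vertical line.

Let $\chi$ be smooth and increase from $0$ to $1$ over the middle third of $J$, with $|\chi^{(j)}|\le C_jr^{-j}$. The function
\[
\Psi=\cL_\theta\big(\chi(t)\chi(s)Z\big)=\chi'(t)\chi(s)\partial_sZ+\chi(t)\chi'(s)\partial_tZ+\chi'(t)\chi'(s)Z
\]
is supported in two strips of width $r$. Its Sobolev norm therefore satisfies $\|\Psi\|_{H^3}\le Cr^{-1/2}|\nu^+|_\theta$. Apply (\ref{test}) to $\mu_\ell$ and $\psi=\partial_t(\chi(t)\chi(s)Z)$. Since $\chi$ is locally constant at the coordinates of the atoms,
\[
|\nu^+|_\theta^2=\Big|\int g_\ell\,\partial_t\Psi\Big|\le Ce_\ell\|\Psi\|_{H^3}\le Ce_\ell\,r^{-1/2}|\nu^+|_\theta .
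\]
This proves (\ref{low}).

\medskip
\emph{Step 3: one cluster.} Fix a Schwartz function $f_0$ with $\widehat f_0$ supported in $D$. We claim that, for $\nu\in\cC_\ell$ of depth $\rho$,
\begin{equation}\label{one}
\int_Q|\Phi_\theta(f_0*\nu)|^2\,dx\le C\big(\rho|\nu|_\theta^2+|\nu|_D^2\big).
\end{equation}
Some atom has a coordinate at most $\rho$. Suppose it is the first coordinate; the other case is symmetric. Translate this atom to the origin. The domain of integration is then contained in $\{(u,v):u>-\rho\}$.

Let $f=f_0*\nu$ and $U=\Phi_\theta f$, and denote by a tilde the Fourier transform in the second variable. Lemma \ref{l1}(i) gives $\|\widehat f\|_{C^2}\le C|\nu|_D$, so $|\widetilde f(y,\eta)|\le C(1+y^2)^{-1}|\nu|_D$. Also, $\widetilde f(y,\eta)$ vanishes unless $\eta\in[\theta_-/4,4\theta_+]$. Letting $q\to i\eta$ in (\ref{lap}), we get
\[
\widetilde U(u,\eta)=\frac1{i\eta}\int_u^\infty e^{i\theta(y-u)/\eta}\widetilde f(y,\eta)\,dy .
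\]
For $u<0$, write the integral as $\int_{\R}-\int_{-\infty}^u$. It follows that
\[
|\widetilde U(u,\eta)|\le C\,1_{\{u<0\}}|\widehat f(\theta/\eta,\eta)|+\frac{C\,|\nu|_D}{1+|u|}.
\]
Squaring, and integrating over $u>-\rho$ and $\eta\in[\theta_-/4,4\theta_+]$, gives (\ref{one}).

\medskip
\emph{Step 4: $V_\theta\le C(N+W_\theta)$.} The function $\Phi=\Phi_\theta\mu^\circ$ equals $g$ on $Q$, and $(\theta-\xi\eta)\widehat\Phi=\widehat{\mu^\circ}$. Choose real smooth functions $\phi_1$ and $\phi_2$, supported in $I$ and in $[\theta_-/2,2\theta_+]$, such that $\sum_\ell\phi_1(2^{-\ell}\xi)=1$ for $\xi>0$ and $\phi_2=1$ near $\Theta$. The function $\phi(\zeta)=\phi_1(\xi)\phi_2(\xi\eta)$ is supported in $D$. We decompose
\[
\Phi=\Phi^*+2\,\mathrm{Re}\sum_\ell\Phi^\ell,\qquad
\widehat{\Phi^*}=\frac{1-\phi_2(\xi\eta)}{\theta-\xi\eta}\,\widehat{\mu^\circ},\qquad \widehat{\Phi^\ell}=\phi(\zeta_\ell)\widehat\Phi .
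\]
The series converges in the sense of tempered distributions, since $|\zeta|\asymp2^{|\ell|}$ on the support of $\phi(\zeta_\ell)$. Clearly $\|\Phi^*\|_{\cH}^2\le CN(\mu)$.

Let $\kappa(u,v)=(1+u)(1+v)e^{u+v}1_{\{u,v<0\}}$. Its Fourier transform is
\[
\widehat\kappa(\zeta)=\frac{i\xi}{(1+i\xi)^2}\,\frac{i\eta}{(1+i\eta)^2},
\]
which does not vanish on $D$. Take $\widehat f_0=\phi/\widehat\kappa$ and $U_\ell=\Phi_\theta(f_0*\mu^\circ_\ell)$. Then $\Phi^\ell(u,v)=(\kappa*U_\ell)(2^\ell u,2^{-\ell}v)$. Since $\kappa$ vanishes outside $-Q$, the function $\Phi^\ell$ coincides on $Q$ with
\[
G_\ell(u,v)=\big(\kappa*(1_QU_\ell)\big)(2^\ell u,2^{-\ell}v).
\]
We have $|\widehat\kappa|^2w\le\min(|\xi|,|\xi|^{-2})$, so $\sum_\ell(|\widehat\kappa|^2w)(\zeta_\ell)$ is bounded. Apply the Cauchy-Schwarz inequality to the sum over $\ell$ at each frequency, and then use (\ref{wl}), (\ref{one}) and (\ref{sumD}). This gives
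\[
\Big\|\sum_\ell G_\ell\Big\|_{\cH}^2\le C\sum_\ell4^{-\ell\tau}\int_Q|U_\ell|^2dx\le C\big(N(\mu)+W_\theta(\mu)\big).
\]
Thus $G=\Phi^*+2\,\mathrm{Re}\sum G_\ell$ equals $g$ on $Q$ and satisfies $\|G\|_{\cH}^2\le C(N+W_\theta)$.

Finally, let $\chi_\eps$ increase from $0$ to $1$ over $[\eps,2\eps]$. Then $(\chi_\eps\otimes\chi_\eps)G=(\chi_\eps\otimes\chi_\eps)g\to g$ in $L^1$. Fatou's lemma for the Fourier transforms and (\ref{mult}) give $\|g\|_{\cH}\le C\|G\|_{\cH}$. \qed

\section{Asymptotic behavior of the difference estimators}

Our estimators are ratios of linear functions of $X$. By (\ref{boost}), it is enough to construct and study them when $T=S=L$, where $L=\sqrt{TS}$.

Suppose that $\mu$ has its atoms in $(0,L]^2$. The depths in $\cC_\ell$ are then at most $2^{-|\ell|}L$. Lemma \ref{l3}, applied to $\mu_\ell$, gives
\begin{equation}\label{Wup}
W_\theta(\mu)\le CL\int_0^\infty|\widehat\mu(\xi,\theta/\xi)|^2\min(\xi^{-2a},\xi^{2b})\,\frac{d\xi}\xi .
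\end{equation}
If the atoms lie in $[L/2,L]^2$ and $L>2R$, then $\mu$ is a sum of elements of $\cC_0$ of depth at least $L/2$. Keeping only $\ell=0$ in Proposition \ref{p1}, we find
\begin{equation}\label{Vlow}
V_\theta(\mu)\ge cL\,|\mu|_\theta^2 .
\end{equation}

\begin{prop}\label{p2}
For $L\ge1$ and $(t,s),(t',s')\in(0,L]^2$,
\[
\E_\theta X_{t,s}^2\le CL,\qquad \E_\theta(X_{t,s}-X_{t',s'})^2\le CL\big(|t-t'|^{2a}+|s-s'|^{2b}\big).
\]
\end{prop}

\pf Treating $|\xi|\le L$ and $|\xi|>L$ separately, and using $\beta\ge\frac12$, we have
\begin{equation}\label{inner}
\int_{\R}\frac{\min(1,L|\eta|)^2}{(1+|\xi\eta|)^2}\,w(\zeta)\,d\eta
\le C|\xi|^{1-2\alpha}\min\big(|\xi|^{2\beta-2},L^{2\beta}\xi^{-2}\big)\le CL|\xi|^{-1-2a}.
\end{equation}
Let $\mu=\delta_{(t+h,s)}-\delta_{(t,s)}$. Then $|\widehat\mu|\le2\min(1,h|\xi|)$ and $|\widehat{\mu^\circ}|\le8\min(1,h|\xi|)\min(1,L|\eta|)$. By (\ref{Wup}) and (\ref{inner}),
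\[
N(\mu)+W_\theta(\mu)\le CL\int_0^\infty\min(1,h\xi)^2\xi^{-1-2a}d\xi=CLh^{2a}.
\]
Increments in the second variable are handled symmetrically. For $\mu=\delta_{(t,s)}$, inequality (\ref{Wup}) gives $W_\theta\le CL$. To see that $N\le CL$, use (\ref{inner}) on $\{|\xi|\ge1\}$, its symmetric version on $\{|\eta|\ge1\}$, and the integrability of $w$ on $[-1,1]^2$. \qed

\begin{remark}
Proposition \ref{p2} gives $\E\int_0^L\int_0^LX^2\le CL^3$. Hence the divergence asserted in Proposition 3 of the arXiv version of \cite{CT} fails when $\eps<\alpha+\beta-1$. We use none of the asymptotic statements of that paper.
\end{remark}

Let $(Y,Z)$ be a centered Gaussian vector with $\E Z^2>0$, and let $r^2=\E Y^2/\E Z^2$. Regressing $Y$ on $Z$ shows that $Y/Z=r_1+r_2\Gamma$, where $\Gamma$ is standard Cauchy and $r_1^2+r_2^2=r^2$. In particular,
\begin{equation}\label{ratio}
P(|Y/Z|>xr)\le C/x\qquad\mbox{for all }x>0.
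\end{equation}
We can now prove that four observations suffice.

\begin{theorem}\label{t1}
Let $\alpha,\beta\in[\frac12,1)$ and let $\theta^*_{T,S}$ be given by (\ref{est}). For $TS$ large enough and all $x>0$,
\[
\sup_{\theta\in\Theta}P_\theta\big(|\theta^*_{T,S}-\theta|>x(TS)^{-\gamma}\big)\le C/x .
\]
Let $T'$ and $S'$ be the largest powers of two not exceeding $T$ and $S$. Then, for every $\theta>0$, almost surely as $T,S\to\infty$,
\[
\theta^*_{T',S'}-\theta=O\big((TS)^{-\gamma}\log^3(TS)\big).
\]
\end{theorem}

\pf Take $T=S=L$ and $\eps=L^{-2\gamma}$, so that $h=\eps^{1/a}$ and $k=\eps^{1/b}$. By (\ref{eq}), $\theta-\theta^*_{L,L}=Y/X_{L,L}$ with
\[
Y=\frac{\Delta B^{\alpha,\beta}}{hk}+\frac\theta{hk}\int_{L-h}^L\int_{L-k}^L(X_{L,L}-X_{u,v})\,dv\,du,
\]
where $\Delta B^{\alpha,\beta}$ is the rectangular increment over the cell. Proposition \ref{p2} gives
\begin{equation}\label{Y}
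(\E Y^2)^{1/2}\le h^{\alpha-1}k^{\beta-1}+C\sqrt L\,(h^a+k^b).
\end{equation}
By (\ref{gamma}), $h^{\alpha-1}k^{\beta-1}=\eps^{1-1/(4\gamma)}=\eps\sqrt L$. So $\E Y^2\le C\eps^2L$, while $\E X_{L,L}^2\ge cL$ by (\ref{Vlow}). The first claim follows from (\ref{ratio}).

For the second, apply the first with $T=2^i$, $S=2^j$ and $x=(i+j)^3$. The series $\sum_{i,j\ge1}(i+j)^{-3}$ converges, so the Borel-Cantelli lemma applies. \qed

\begin{remark}
Consistency does not require the knowledge of $\alpha$ and $\beta$. If we take $h=T(TS)^{-2/3}$ and $k=S(TS)^{-2/3}$ in (\ref{est}), then (\ref{Y}) shows that Theorem \ref{t1} holds with $\min(a,b)/6$ in place of $\gamma$.
\end{remark}

With more points, one can first remove the rough components of $X$ and then use a difference formula of higher order.

\begin{theorem}\label{t2}
Let $\alpha,\beta\in[\frac12,1)$ and let $m\ge1$ be an integer. There is an estimator, based on the values of $X$ at no more than $(m+1)^4$ deterministic points of $[0,T]\times[0,S]$, for which both conclusions of Theorem \ref{t1} hold with $\gamma$ replaced by
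\[
\frac{m}{4(m+2-\alpha-\beta)} .
\]
\end{theorem}

\pf For $0<h\le1$ consider the following measures on $\R$:
\[
\sigma=\delta_{L-2m}*(\delta_1-\delta_0)^{*m},\qquad d_h=\frac1h\sum_{j=1}^m\frac{(-1)^{j-1}}j(\delta_h-\delta_0)^{*j}.
\]
We have $|\widehat\sigma(\xi)|\le C\min(1,|\xi|^m)$. From the series of the logarithm, $\widehat d_h(\xi)=i\xi(1+r(h\xi))$ with $|r(x)|\le C\min(1,|x|^m)$. Put
\[
\nu=\sigma\otimes\sigma,\qquad \nu'=(\sigma*d_h)\otimes(\sigma*d_h),\qquad \mu=\nu'+\theta\nu .
\]
For large $L$ these measures are carried by one set of at most $(m+1)^4$ points of $[L/2,L]^2$. The estimator is $-X(\nu')/X(\nu)$, and its error is $-X(\mu)/X(\nu)$.

When $\xi\eta=\theta$, we have $|\widehat\sigma(\eta)r(h\xi)|\le Ch^m$ and $|\widehat\sigma(\xi)r(h\eta)|\le Ch^m$. Hence
\[
|\widehat\mu(\xi,\eta)|=\theta\,|\widehat\sigma(\xi)\widehat\sigma(\eta)|\,\big|1-(1+r(h\xi))(1+r(h\eta))\big|\le Ch^m,
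\]
and $W_\theta(\mu)\le CLh^{2m}$ by (\ref{Wup}). Next, $B^{\alpha,\beta}(\mu)$ is a combination of boundedly many rectangular increments: over unit squares with bounded coefficients, and over squares of side $h$ with coefficients $O(h^{-2})$. The last assertion of Proposition \ref{p1} gives $N(\mu)\le Ch^{2(\alpha+\beta-2)}$.

Finally, $|\nu|_\theta$ is positive, continuous in $\theta$ and independent of $L$. So $V_\theta(\nu)\ge cL$ by (\ref{Vlow}), and
\[
\big(V_\theta(\mu)/V_\theta(\nu)\big)^{1/2}\le C\big(h^m+L^{-1/2}h^{\alpha+\beta-2}\big).
\]
Choose $h$ with $h^{m+2-\alpha-\beta}=L^{-1/2}$ and conclude as in Theorem \ref{t1}. \qed

\section{Non-existence of better estimators}

We will show that the covariance matrices of $n$ values of $X$ under two nearby parameters are comparable, wherever the points lie. The size of the neighborhood is determined by the following estimate.

\begin{prop}\label{p3}
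For every $n\ge4$ there is $\gamma_n\in(0,\frac14)$, with $\gamma_4=\gamma$, such that
\[
4^{-\ell\tau}\rho(\nu)^{1-4\gamma_n}|\nu|_D^2\le CV_\theta(\mu)
\]
for every measure $\mu$ on $Q$ with at most $n$ atoms, every $\ell\in\mathbb Z$ and every $\nu\in\cC_\ell$.
\end{prop}

\pf Replacing $\mu$ by a multiple of $\mu_\ell$, we may assume that $\nu\in\cC_0$ and $|\nu|_D=1$. Write $\rho=\rho(\nu)$ and $V=V_\theta(\mu)$. By (\ref{sumD}) and Proposition \ref{p1} we have $V\ge c$, so we may assume that $\rho$ exceeds a large constant. Proposition \ref{p1} also gives
\begin{equation}\label{small}
|\nu|_\theta\le C(V/\rho)^{1/2}.
\end{equation}
Fix $\chi\in C_c^\infty(-2,2)$ with $\chi(x)=x$ on $[-1,1]$.

\medskip
\emph{The case $n=4$.} Put $\eps=\rho^{-2\gamma}$. We must show that $V\ge c\eps^2\rho$, so we may suppose that $V\le\eps^2\rho$. By (\ref{small}), Lemma \ref{l2} applies to $\nu$. Thus $\nu$ has four atoms, $\nu=\mu$, and $|\mu(\R^2)|\ge\eps_0$.

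We first show that the atoms lie in a small rectangle. Let $\ell$ satisfy $2^{-|\ell|}\rho>R$. Then $\mu_\ell$ is a sum of elements $\nu_j\in\cC_\ell$ of depth at least $2^{-|\ell|}\rho$. If there are two or more of them, each has at most three atoms. In that case Lemma \ref{l1}(i), (\ref{three}) and Proposition \ref{p1} give
\[
\eps_0\le\sum_j|\widehat\nu_j(0)|\le C\sum_j|\nu_j|_D\le C\sum_j|\nu_j|_\theta\le C_1\eps\,2^{\ell\tau+|\ell|/2}.
\]
The last exponent is $a\ell$ for $\ell\ge0$ and $b|\ell|$ for $\ell\le0$.

Take the largest $\ell\ge0$ with $C_1\eps2^{a\ell}<\eps_0$. Then $2^\ell\asymp\eps^{-1/a}=\rho^{2\gamma/a}$. By (\ref{gamma}),
\[
\frac a{2\gamma}>2a+2(1-\alpha)=3-2\beta>1,
\]
so the condition $2^{-\ell}\rho>R$ holds. Therefore $\mu_\ell$ is a single cluster, and the first coordinates of the atoms of $\mu$ differ by at most $R2^{-\ell}\le h:=C\eps^{1/a}$. In the same way, negative $\ell$ shows that the second coordinates differ by at most $k:=C\eps^{1/b}$.

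Let $(t_0,s_0)$ be given by Lemma \ref{l2}. The bump $hk\,\chi(\frac{t-t_0}h)\chi(\frac{s-s_0}k)$ equals $(t-t_0)(s-s_0)$ at the atoms. By (\ref{bump}) and (\ref{gamma}),
\[
\eps_0\le Ch^{1-\alpha}k^{1-\beta}V^{1/2}\le C\eps^{\frac1{4\gamma}-1}V^{1/2}=C\Big(\frac V{\eps^2\rho}\Big)^{1/2},
\]
as required.

\medskip
\emph{The case $n\ge5$.} We use the \L ojasiewicz inequality \cite{Lo}: on a compact set, the modulus of a real analytic function is at least a constant times a power of the distance to its zero set. The Gram determinant in $L^2(I)$ of at most $n$ functions $e^{i(t_j\xi+\theta s_j/\xi)}$ is real analytic in the points and in $\theta>0$. By (\ref{indep}), it vanishes only when two points coincide. The eigenvalues of the Gram matrix are bounded above, so the smallest one also obeys a power lower bound. Hence there is $m\ge1$ such that
\begin{equation}\label{loj}
|\nu^\sharp|_D\le Cd^{-m}|\nu^\sharp|_\theta
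\end{equation}
whenever $0<d\le1$ and $\nu^\sharp$ has at most $n$ atoms, with mutual distances in $[d,2R]$.

We reduce to this situation by merging close coordinates. Set
\[
A=\frac{m+1}{1-\max(\alpha,\beta)},\qquad \sigma=\frac1{2(m+1)A^{n^2}},\qquad d_j=\rho^{-\sigma A^j}.
\]
For some $0\le j<n^2$, the interval $(d_{j+1},d_j]$ contains no distance between two first coordinates, or two second coordinates, of atoms of $\nu$. Write $d=d_j$ and $d'=d_{j+1}=d^A$. We have $d>4d'$ because $\rho$ is large. The first coordinates then form groups of diameter at most $d'$, at mutual distances greater than $d$. Choose one coordinate $t_g$ in each group and put
\[
\pi_1(t)=t-\sum_gd'\,\chi\Big(\frac{t-t_g}{d'}\Big).
\]
This map sends each group to its representative. Define $\pi_2$ in the same way for the second coordinates. The image $\nu^\sharp$ of $\nu$ under $(\pi_1,\pi_2)$ satisfies (\ref{loj}).

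For $\zeta\in D$, the difference $\widehat{\nu^\sharp}(\zeta)-\widehat\nu(\zeta)$ is the integral with respect to $\nu$ of
\[
e^{i\xi\pi_1(t)}e^{i\eta\pi_2(s)}-e^{i\xi t}e^{i\eta s}.
\]
Let $r\in[1,R]$ be as in Lemma \ref{l3}. Multiply this function by a smooth cutoff equal to $1$ on the square of side $2r$ centered at an atom of $\nu$, and supported in the concentric square of side $4r$. The cutoff vanishes on the other clusters, so we may then integrate with respect to $\mu$ instead of $\nu$. Now
\[
e^{i\xi\pi_1(t)}-e^{i\xi t}=\sum_gd'\varphi_g\Big(\frac{t-t_g}{d'}\Big),\qquad
\varphi_g(x)=e^{i\xi(t_g+d'x)}\,\frac{e^{-i\xi d'\chi(x)}-1}{d'},
\]
and the $\varphi_g$ stay in a bounded subset of $C_c^\infty(\R)$. So the integrand is a sum of boundedly many bumps of sizes $(d',1)$, $(1,d')$ and $(d',d')$. By (\ref{bump}),
\[
\sup_D|\widehat{\nu^\sharp}-\widehat\nu|\le C(d')^{1-\max(\alpha,\beta)}V^{1/2}=Cd^{m+1}V^{1/2}.
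\]
Since $\rho^{-1/2}\le d^{m+1}$, we deduce from (\ref{small}) that $|\nu^\sharp|_\theta\le Cd^{m+1}V^{1/2}$. Then (\ref{loj}) gives
\[
1=|\nu|_D\le|\nu^\sharp|_D+Cd^{m+1}V^{1/2}\le Cd\,V^{1/2}\le C\rho^{-\sigma}V^{1/2}.
\]
This is the claim with $\gamma_n=\frac14-\frac\sigma2$. \qed

We complete the definition by setting $\gamma_1=\gamma_2=\gamma_3=0$.

\begin{prop}\label{p4}
If $\mu$ has at most $n$ atoms, all in $(0,T]\times(0,S]$, then for $\theta,\theta'\in\Theta$
\[
V_{\theta'}(\mu)\le C\big(1+|\theta-\theta'|^2(TS)^{2\gamma_n}\big)V_\theta(\mu).
\]
\end{prop}

\pf Translate $\nu\in\cC_\ell$ so that one of its atoms is at the origin. Lemma \ref{l1}(i) then gives $|\nu|_{\theta'}\le|\nu|_\theta+C|\theta-\theta'|\,|\nu|_D$. By Proposition \ref{p1},
\[
V_{\theta'}(\mu)\le CV_\theta(\mu)+C|\theta-\theta'|^2M,\qquad M=\sum_\ell4^{-\ell\tau}\sum_{\nu\in\cC_\ell}\rho(\nu)|\nu|_D^2 .
\]
A cluster of positive depth lies in $Q$, so it has at most $n$ atoms. If $n\le3$, then (\ref{three}) gives $M\le CW_\theta(\mu)\le CV_\theta(\mu)$. If $n\ge4$, then Proposition \ref{p3} gives
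\[
M\le CV_\theta(\mu)\sum_\ell\min(2^\ell T,2^{-\ell}S)^{4\gamma_n}\le C(TS)^{2\gamma_n}V_\theta(\mu).
\]
\qed

An \emph{$n$-point estimator} selects $p_1,\dots,p_n\in[0,T]\times[0,S]$, each $p_j$ being a Borel function of $X_{p_1},\dots,X_{p_{j-1}}$, and returns a Borel function of the $n$ values. All these functions may depend on $T,S,\alpha,\beta,\Theta$ and on an independent randomization. Our main lower bound is the following.

\begin{theorem}\label{t3}
Let $\alpha,\beta\in[\frac12,1)$, $n\ge1$ and $x>0$. There is $c>0$ such that, for all $T,S>0$, every $n$-point estimator $\widetilde\theta$ and all $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le x(TS)^{-\gamma_n}$,
\[
P_\theta\Big(|\widetilde\theta-\theta|\ge\tfrac12|\theta-\theta'|\Big)+P_{\theta'}\Big(|\widetilde\theta-\theta'|\ge\tfrac12|\theta-\theta'|\Big)\ge c .
\]
Consequently, as $TS\to\infty$:

(i) no family of three-point estimators is consistent at two different positive values of $\theta$;

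(ii) the minimax rate in probability over $\Theta$ for four-point estimators is $(TS)^{-\gamma}$;

(iii) the supremum of the exponents attainable uniformly over $\Theta$ by $n$-point estimators is less than $\frac14$ for every $n$, and it tends to $\frac14$ as $n\to\infty$.
\end{theorem}

\pf Condition on the randomization. A repeated point or a point on an axis carries no information, so we may assume that the $p_j$ are distinct and lie in $Q$. The covariance matrix of $X$ at such points is invertible, since $N(\mu)>0$ for $\mu\neq0$.

For $y\in\R^n$, let $\Sigma_\theta(y)$ be the covariance matrix of $X$ at the points that the procedure selects when the successive values are $y_1,\dots,y_n$. By Proposition \ref{p4} there is $\Lambda\ge1$, depending only on $n,x,\alpha,\beta,\Theta$, such that
\[
\Lambda^{-1}\Sigma_\theta(y)\le\Sigma_{\theta'}(y)\le\Lambda\,\Sigma_\theta(y)\qquad\mbox{for all }y.
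\]
By induction on $j$, the conditional law of the field given the first $j$ values is the Gaussian law that one would get if $p_1,\dots,p_j$ had been fixed in advance. Multiplying the successive conditional densities, we find that the data have the density
\[
f_\theta(y)=(2\pi)^{-n/2}\big(\det\Sigma_\theta(y)\big)^{-1/2}e^{-q_\theta(y)/2},\qquad q_\theta(y)=y^{\top}\Sigma_\theta(y)^{-1}y .
\]
Here $q_\theta$ is the sum of the squares of the $n$ standardized innovations. Its mean under $P_\theta$ is $n$, so $P_\theta(q_\theta\le2n)\ge\frac12$. On this event $f_{\theta'}\ge\Lambda^{-n/2}e^{-\Lambda n}f_\theta$. Hence
\[
\int\min(f_\theta,f_{\theta'})\,dy\ge\tfrac12\Lambda^{-n/2}e^{-\Lambda n}.
\]
We conclude with Le Cam's two-point argument. The two events in the statement cover $\R^n$, so the sum of their probabilities is at least this integral.

Assertion (i) follows from $\gamma_3=0$, by choosing $\Theta$ to contain both values. Assertion (ii) follows from $\gamma_4=\gamma$ and Theorem \ref{t1}, and (iii) from $\gamma_n<\frac14$ and Theorem \ref{t2}. \qed

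\begin{remark}\label{r1d}
Consider the one-parameter fractional Ornstein-Uhlenbeck process started at $0$, with Hurst parameter in $[\frac12,1)$. There $X(\mu)$ is the Wiener integral of $g_\theta(u)=1_{\{u>0\}}\int_{(u,\infty)}e^{-\theta(t-u)}\mu(dt)$, and
\[
g_{\theta'}(u)=g_\theta(u)+(\theta-\theta')\,1_{\{u>0\}}\int_0^\infty e^{-\theta'r}g_\theta(u+r)\,dr .
\]
Translations preserve the norm, and multiplication by $1_{\{u>0\}}$ is bounded. So $V_{\theta'}(\mu)\le CV_\theta(\mu)$ for all $\mu$ and all $\theta,\theta'\in\Theta$. The proof of Theorem \ref{t3} then shows that no fixed number of observations gives a consistent estimator.
\end{remark}

\begin{remark}
For $n\ge5$ the exponents in Theorems \ref{t2} and \ref{t3} do not match, and we have not determined the best one.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AH} S. Agmon and L. H\"ormander (1976): Asymptotic properties of solutions of differential equations with simple characteristics. \emph{J. Analyse Math.} 30, 1--38.

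\bibitem{BR} J. Bourgain and Z. Rudnick (2012): Restriction of toral eigenfunctions to hypersurfaces and nodal sets. \emph{Geom. Funct. Anal.} 22, 878--937.

\bibitem{CT} J. Clarke De la Cerda and C.A. Tudor (2012): Least squares estimator for the parameter of the fractional Ornstein-Uhlenbeck sheet. \emph{J. Korean Statist. Soc.} 41, 341--350. arXiv:1109.0933.

\bibitem{ENO} M. Erraoui, D. Nualart and Y. Ouknine (2003): Hyperbolic stochastic partial differential equations with additive fractional Brownian sheet. \emph{Stoch. Dyn.} 3, 121--139.

\bibitem{HJWW} B.H. Haak, P. Jaming, M. Wang and Y. Wang (2026): Curved Ingham inequalities for dispersive trigonometric sums. arXiv:2603.15193.

\bibitem{HT} F. Hildebrandt and M. Trabs (2021): Parameter estimation for SPDEs based on discrete observations in time and space. \emph{Electron. J. Stat.} 15, 2716--2776.

\bibitem{HN} Y. Hu and D. Nualart (2010): Parameter estimation for fractional Ornstein-Uhlenbeck processes. \emph{Statist. Probab. Lett.} 80, 1030--1038.

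\bibitem{KB} M. Kleptsyna and A. Le Breton (2002): Statistical analysis of the fractional Ornstein-Uhlenbeck type process. \emph{Stat. Inference Stoch. Process.} 5, 229--248.

\bibitem{LX} C.Y. Lee and Y. Xiao (2019): Local nondeterminism and the exact modulus of continuity for stochastic wave equation. arXiv:1906.07308.

\bibitem{LW} Y. Li and R. Wang (2026): Bi-parameter local linearization and parameter estimation for the damped stochastic Klein-Gordon equation with spatially colored noise. arXiv:2611.13432.

\bibitem{LL} W. Liu and S.V. Lototsky (2009): Parameter estimation in diagonalizable stochastic hyperbolic equations. arXiv:0906.4353.

\bibitem{Lo} S. \L ojasiewicz (1959): Sur le probl\`eme de la division. \emph{Studia Math.} 18, 87--136.

\bibitem{NY} D. Novikov and S. Yakovenko (1999): Trajectories of polynomial vector fields and ascending chains of polynomial ideals. \emph{Ann. Inst. Fourier} 49, 563--609.

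\bibitem{RY} N. Roytwarf and Y. Yomdin (1997): Bernstein classes. \emph{Ann. Inst. Fourier} 47, 825--858.

\bibitem{ST} T. Sottinen and C.A. Tudor (2008): Parameter estimation for stochastic equations with additive fractional Brownian sheet. \emph{Stat. Inference Stoch. Process.} 11, 221--236.

\bibitem{St} E.M. Stein (1993): \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.} Princeton University Press.

\bibitem{Z} E. Ziebell (2024): Non-parametric estimation for the stochastic wave equation. arXiv:2404.18823.

\end{thebibliography}

\end{document}
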